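# Limits to the Speed of Random Projections for Consistent Stochastic Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast independent random projections onto closed convex sets can converge in expectation when they do not solve the feasibility problem in the first step. In $\mathbb R^d$ the convergence is at best geometric. In a separable Hilbert space with a unique solution, the expected error after $n$ steps is at least $\exp(-o(2^n))$, and this bound cannot be improved. Superlinear convergence is therefore possible, but quadratic convergence is not. Without uniqueness there is no limit at all: the tail of the hitting time of the feasible set can lie below any prescribed positive sequence.

**2020 Mathematics Subject Classification:** Primary 60J05, 47H09; Secondary 52A07, 65K05, 90C25.

## 1 Introduction

The stochastic feasibility problem of Butnariu and Flåm [1] reads

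$$\text{Find } x^*\in C:=\{x\in\mathcal H \mid \mathbb P(x\in C_\xi)=1\},$$

where the $C_i$ are closed convex subsets of a Hilbert space $\mathcal H$ and $\xi$ is a random index. Projecting onto independently drawn sets gives a Markov chain $(X_n)$. Upper bounds for $\operatorname{dist}(X_n,C)$ have been studied at length [2, 3, 4, 5, 6]. It is also known that projection methods can be arbitrarily slow [7]. This paper asks how *fast* the chain can be.

The question arises from a theorem of Hermer, Luke and Sturm [2, Theorem 4.4]: either $X_1\in C$ almost surely, or $\mathbb P(X_n\notin C)>0$ for every $n$. They read this as a lower complexity bound, parallel to a result of Luke, Teboulle and Thao on alternating projections [8, Theorem 5.2]. The theorem gives no rate. In particular, it leaves room for *superlinear* convergence in expectation, meaning $(\mathbb E\operatorname{dist}(X_n,C))^{1/n}\to0$.

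Two simple arguments exclude this in special cases. With countably many sets, the same set is drawn $n$ times in a row with exponentially small probability. With affine sets, the mean of $X_n$ obeys a linear recursion (Example 4.3); see [9, 10] for lower bounds for randomized solvers of linear systems. Neither argument applies to a continuum of general convex sets. For that case we know of no earlier lower bound beyond [2], and of no example of superlinear convergence. Superlinear projection methods such as [11] change the algorithm by storing supporting halfspaces.

Suppose that $\mathbb P(X_1\in C)<1$. The answer has three parts, and none needs a regularity assumption.

1. In $\mathbb R^d$, both $\mathbb E\operatorname{dist}(X_n,C)$ and $\mathbb P(X_n\notin C)$ are at least $q^n$ for some $q>0$. For a fixed initial point, the rate is bounded below in terms of $d$ and the progress of the first step alone (Theorem 3.3).
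2. If $C$ is a point or an affine subspace, then $\mathbb E\operatorname{dist}(X_n,C)\ge\exp(-o(2^n))$ (Theorem 3.4). Conversely, for every $\psi(n)=o(2^n)$ there is a problem in $\ell_2$ with $C=\{0\}$ and $\mathbb E\|X_n\|\le e^{-\psi(n)}$ for all large $n$ (Theorem 3.9(ii)).
3. For one fixed family of sets in $\ell_2$, the sampling distribution can be chosen to make $\mathbb P(X_n\notin C)$ as small as we please, simultaneously for all $n\ge2$ (Theorem 3.9(i)). In general, then, the theorem of [2] has no quantitative version.

The examples are built by prescribing orbits and taking convex hulls. The inequalities that make this possible are the interpolation conditions for indicator functions used in performance estimation [12]. Orbits that turn slowly through orthogonal directions go back to Hundal [13]; see also [14]. There they serve to prevent strong convergence. Here we use them to make the iteration accelerate.

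## 2 Stochastic Projections

Let $\mathcal H$ be a separable real Hilbert space and $I$ a measurable space. For $i\in I$, let $P_i$ be the projector onto a nonempty closed convex set $C_i\subset\mathcal H$.

**Algorithm 1 (random projections).** Draw $X_0\sim\mu$. For $k=0,1,2,\dots$ set $X_{k+1}=P_{\xi_k}X_k$.

**Standing Assumption 1.** The variables $X_0,\xi_0,\xi_1,\dots$ are independent, each $\xi_k$ has the law of $\xi$, and $(x,i)\mapsto P_ix$ is measurable.

**Standing Assumption 2 (consistency).** $C\neq\emptyset$.

The set $C$ is closed and convex. Almost every $C_i$ contains a fixed countable dense subset of $C$, and hence $C$ itself. When proving lower bounds we discard the remaining indices.

We abbreviate $d_C(x):=\operatorname{dist}(x,C)$. We write $x\preceq y$ if $\|x-c\|\le\|y-c\|$ for all $c\in C$, so that $P_ix\preceq x$. For a closed convex set $K$ and $z\in K$ we often use

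$$z=P_Kx\iff\langle x-z,\,z-z'\rangle\ge0\quad\forall z'\in K.\tag{1}$$

**Theorem 2.1 (one-step alternative, [2, Theorem 4.4]).** *Under the standing assumptions, if $\mathbb P(X_1\notin C)>0$, then $\mathbb P(X_n\notin C)>0$ for every $n\ge 1$.*

## 3 Convergence Analysis

### 3.1 Finite dimensional spaces

In this subsection $\mathcal H=\mathbb R^d$. For $x\notin C$ define

$$u(x):=\frac{x-P_Cx}{d_C(x)},\qquad g(x):=\mathbb P\big(\operatorname{dist}(x,C_\xi)\le\tfrac14d_C(x)\big).$$

The first lemma says that a set passing near one iterate makes limited progress at every later iterate with a similar normal $u$. This holds however close to $C$ the later iterate is.

**Lemma 3.1 (recurring normals).** *Let $x,y\notin C$ with $x\preceq y$ and $\|u(x)-u(y)\|\le\frac18$. If $\operatorname{dist}(y,C_i)\le\frac14d_C(y)$, then $d_C(P_ix)\ge\frac1{32}d_C(x)$.*

*Proof.* Put $v:=P_iy-P_Cx$. Then

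$$\|v\|\le\|P_iy-P_Cy\|+\|P_Cy-x\|\le2d_C(y).$$

By (1), $\langle y-P_Cx,u(y)\rangle\ge d_C(y)$. Hence $\langle v,u(y)\rangle\ge\frac34d_C(y)$, and so $\langle v,u(x)\rangle\ge\frac12d_C(y)$.

Let $s:=d_C(x)/(8d_C(y))\le1$. The point $P_Cx+sv$ lies in $C_i$ by convexity, so

$$\operatorname{dist}^2(x,C_i)\le d_C(x)^2-s\,d_C(x)d_C(y)+4s^2d_C(y)^2=\tfrac{15}{16}d_C(x)^2.$$

Therefore $d_C(P_ix)\ge d_C(x)-\operatorname{dist}(x,C_i)\ge\frac1{32}d_C(x)$. ∎

**Lemma 3.2 (clustering of projections).** *Let $x\notin C$ and $t\in(0,1]$, and suppose $\mathbb P(d_C(P_\xi x)\ge t\,d_C(x))\ge p$. Then, with $p':=p\,(t/17)^d$,*

$$\mathbb P\big(d_C(P_\xi x)\ge t\,d_C(x),\ g(P_\xi x)\ge p'\big)\ge p'.$$

*Proof.* All $P_ix$ lie in the ball of radius $d_C(x)$ about $P_Cx$. By Lemma A.1, this ball is covered by at most $(17/t)^d$ balls of radius $t\,d_C(x)/8$. For one of these balls $B$, the set

$$A:=\{i\mid P_ix\in B,\ d_C(P_ix)\ge t\,d_C(x)\}$$

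has probability at least $p'$. For $i,j\in A$ we have $\operatorname{dist}(P_ix,C_j)\le\|P_ix-P_jx\|\le\frac14d_C(P_ix)$. So $g(P_ix)\ge p'$ for all $i\in A$. ∎

Iterating Lemma 3.2 alone would reduce the one-step probability by a constant factor each time. Lemma 3.1 confines this loss to the steps at which a new normal direction appears.

**Theorem 3.3 (at best geometric convergence in $\mathbb R^d$).** *There is $c_d>0$, depending only on $d$, with the following property. Under the standing assumptions, let $X_0=x\notin C$ and $\rho(x):=\mathbb E\,d_C(P_\xi x)/d_C(x)$. Then for all $n\ge1$*

$$\mathbb P(X_n\notin C)\ \ge\ \frac{\mathbb E\,d_C(X_n)}{d_C(x)}\ \ge\ \big(c_d\,\rho(x)^{d+2}\big)^n.\tag{2}$$

*For an arbitrary initial distribution, either $X_1\in C$ a.s., or there is $q>0$ such that $\mathbb E\,d_C(X_n)\ge q^n$ and $\mathbb P(X_n\notin C)\ge q^n$ for all $n\ge1$.*

*Proof.* The first inequality holds because $d_C(X_n)\le d_C(x)$. For the second, assume $\rho:=\rho(x)>0$. By Lemma A.1, partition the unit sphere into $J\le33^d$ Borel cells of diameter at most $\frac18$. Put

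$$K:=544^d,\qquad p:=\tfrac\rho2\,(\rho/34)^d.$$

As long as the iterates are outside $C$, let $m_k$ be the number of cells met by $u(X_1),\dots,u(X_k)$, with $m_0:=0$. Define the events

$$\begin{aligned}E_1&:=\{d_C(X_1)\ge\tfrac\rho2d_C(x),\ g(X_1)\ge p\},\\ E_{k+1}&:=E_k\cap\{d_C(X_{k+1})\ge\tfrac1{32}d_C(X_k),\ g(X_{k+1})\ge pK^{-m_k}\}.\end{aligned}$$

Since $d_C(X_1)\le d_C(x)$, we have $\mathbb P(d_C(X_1)\ge\frac\rho2d_C(x))\ge\frac\rho2$. Lemma 3.2 gives $\mathbb P(E_1)\ge p$.

Condition on $X_1,\dots,X_k$ and suppose that $E_k$ holds. Let $j\ge1$ be the first index for which $u(X_j)$ is in the cell of $u(X_k)$. Then $m_{j-1}=m_j-1\le m_k-1$, so $g(X_j)\ge pK^{1-m_k}$. Also $X_k\preceq X_j$. By Lemma 3.1, the conditional probability that $d_C(X_{k+1})\ge\frac1{32}d_C(X_k)$ is at least $pK^{1-m_k}$. Lemma 3.2 with $t=\frac1{32}$ then shows that $E_{k+1}$ has conditional probability at least $pK^{-m_k}\ge pK^{-J}$.

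Thus $\mathbb P(E_n)\ge(pK^{-J})^n$. On $E_n$ we have $d_C(X_n)\ge(\rho/32)^nd_C(x)$. This proves (2) with $c_d:=(64\cdot34^dK^J)^{-1}$.

Finally, if $\mathbb P(X_1\notin C)>0$, there is $t>0$ for which $\{x\mid d_C(x)\ge t,\ \rho(x)\ge t\}$ has positive $\mu$-measure. Integrating the bounds in (2) over this set gives the last assertion. ∎

### 3.2 Hilbert spaces with an affine feasible set

**Theorem 3.4 (no quadratic convergence).** *Under the standing assumptions, let $C$ be a point or an affine subspace, and let $\mathbb P(X_1\notin C)>0$. Then*

$$\liminf_{n\to\infty}\,2^{-n}\log\mathbb E\,d_C(X_n)\ge0.$$

*Proof.* After a translation, $C$ is a linear subspace. Each $C_i$ is closed, convex and contains $C$, so it is invariant under translations by $C$. Passing to $C^\perp$, we may assume $C=\{0\}$.

Put $f(x):=\mathbb E\|P_\xi x\|^2$. For $x\ne0$ let $Y:=P_{\xi_0}x$, $Y':=P_{\xi_1}x$ and $Z:=P_{\xi_1}Y$. Applying (1) with $0\in C_{\xi_0}$ and with $Y'\in C_{\xi_1}$ gives

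$$\langle x,Y\rangle\ge\|Y\|^2,\qquad\langle Y,Y'\rangle\le\langle Z,Y+Y'\rangle.$$

The variables $Y,Y'$ are independent and have the same law. Hence

$$\frac{f(x)^2}{\|x\|^2}\le\|\mathbb EY\|^2\le2\sqrt{f(x)\,\mathbb E\|Z\|^2},\qquad\text{so}\qquad\mathbb E\|Z\|^2\ge\frac{f(x)^3}{4\|x\|^4}.$$

Start the chain at a point $z$ with $f(z)>0$, and put $a_n:=\mathbb E\|X_n\|^2$. The Markov property and Hölder's inequality give

$$a_{n+2}\ge\mathbb E\Big[\frac{f(X_n)^3}{4\|X_n\|^4};\,X_n\ne0\Big]\ge\frac{a_{n+1}^3}{4a_n^2}.$$

So the numbers $b_n:=a_{n+1}/(4a_n)\in(0,1)$ satisfy $b_{n+1}\ge b_n^2$. Since $\|X_n\|\le\|z\|$, it follows that

$$\mathbb E\|X_n\|\ge\frac{a_n}{\|z\|}\ge\|z\|\Big(\frac{f(z)}{4\|z\|^2}\Big)^{2^n}.\tag{3}$$

Now return to the given initial distribution, and choose $y\neq0$ in the support of the law of $X_1$. As $X_1\in C_{\xi_0}$, we have $\pi(s):=\mathbb P(\operatorname{dist}(y,C_\xi)\le s)>0$ for all $s>0$. Moreover,

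$$\|P_iz-y\|\le\|z-y\|+\operatorname{dist}(y,C_i).$$

Let $B$ be the closed ball of radius $\|y\|/4$ about $y$. The last inequality has two consequences. First, $p_k:=\mathbb P(X_k\in B)>0$ for every $k\ge1$. Second, $f(z)/(4\|z\|^2)\ge\theta:=\pi(\|y\|/4)/25$ for all $z\in B$.

By (3), $\mathbb E\|X_n\|\ge\frac34\|y\|\,p_k\,\theta^{2^{n-k}}$ for $n\ge k$. The lower limit in the theorem is therefore at least $2^{-k}\log\theta$. Since $\theta$ does not depend on $k$, we may let $k\to\infty$. ∎

### 3.3 Prescribed orbits

The indices in our examples will be infinite sequences of digits. For each $m$, we arrange that the chain does well whenever the $m$-th digits of the first $n_m$ indices are all different, whatever the earlier digits are. Large alphabets then make failure as unlikely as we wish. The $m$-th digit may change the sets only slightly, so its effect must begin slowly and then accelerate.

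A *letter of order $m$* is an element of $\mathbb N^m$, and its entries are its *digits*. For $1\le n\le\infty$, let $W_m(n)$ be the set of finite words of length at most $n$ whose letters have order $m$ and pairwise different $m$-th digits. It contains the empty word $\emptyset$. We write $|v|$ for the length of $v$, and $v^-$ for $v$ without its last letter.

**Definition 3.5 (tables).** A *table* of order $m$ and depth $n$ is a family $x=(x_v)_{v\in W_m(n)}$ in a separable Hilbert space, together with a set of nonempty words called *terminal*. Every extension in $W_m(n)$ of a terminal word must be terminal. We add a nonterminal symbol $\ast$ with $x_\ast:=0$ and $|{\ast}|:=0$.

The *competitors* of a nonempty word $v$ are the symbol $\ast$, the terminal words, and the words with the same last letter as $v$. For a competitor $v'$ define the *gap*

$$\Gamma_x(v,v'):=\langle x_{v^-}-x_v,\ x_v-x_{v'}\rangle.$$

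The table is *admissible* if all gaps are nonnegative.

Let $F(x)$ be the closed convex hull of $0$ and the $x_v$ with $v$ terminal. Let $C_a(x)$ be the closed convex hull of $F(x)$ and the $x_v$ with last letter $a$. By (1), an admissible table consists of projection orbits:

$$P_{C_a(x)}\,x_w=x_{wa}\qquad(wa\in W_m(n)).\tag{4}$$

In particular $\|x_{wa}\|\le\|x_w\|$, and $x_{wa}=x_w$ if $w$ is terminal. A word is called *minimal* for a property if it has the property and no proper prefix does.

Gaps add under orthogonal direct sums. A negative gap in one summand can therefore be offset by a positive gap in another. The next two lemmas supply such summands.

**Lemma 3.6 (fast tables).** *Fix $m$, $n$ and a set of terminal words. Let $r_k:=r_0t_1\cdots t_k$, where $r_0>0$ and $0<t_k\le\frac1{10}$. Suppose that each integer $k$ with $2\le k\le n$ satisfies one of the following:*

- *(α) $t_k\ge10\,t_{k-1}$;*
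- *(β) $t_k\ge100\,t_{k-1}^2$, and no minimal terminal word has length $k-1$ or $k$.*

*Then there is an admissible table $Z$ with $\|Z_\emptyset\|=r_0$ and $\|Z_v\|\le2r_{|v|}$ for nonterminal $v$. Moreover,*

$$\Gamma_Z(v,v')\ge r_{|v|}^2$$

*whenever $v^-$ is nonterminal, $v'\ne v$, and $v,v'$ are not both terminal.*

*Proof.* Take an orthonormal family consisting of vectors $e_w$ for all words and $h_a$ for all letters. Put $\mu_k:=5t_kr_k$ and $Z_\emptyset:=r_0e_\emptyset$. For $v=wa$ of length $k$ set

$$Z_v:=\begin{cases}r_k(e_v+h_a)+2\mu_ke_w&\text{if $v$ is nonterminal},\\ \mu_ke_w&\text{if $v$ is minimal terminal},\\ Z_w&\text{if $w$ is terminal}.\end{cases}\tag{5}$$

The norm bounds are immediate, and

$$(r_{k-1}-2\mu_k)\mu_k=5r_k^2(1-10t_k^2)\ge4r_k^2.$$

The gap vanishes if $w$ is terminal or $Z_{v'}=Z_v$. For nonterminal $w$, the latter happens only if $v'=v$ or both words are terminal. Assume from now on that $w$ is nonterminal and $Z_{v'}\ne Z_v$.

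Let $b\neq a$ be the last letter of $w$. If $k=1$, omit all terms involving $b$ or $w^-$. Write $[e]:=\langle Z_{v'},e\rangle\ge0$ for a vector $e$ of the orthonormal family. A nonterminal competitor word ends in $a$, so it is neither $w$ nor $w^-$. Hence:

- $[h_b]=0$;
- $[e_w]\le\mu_k$, and $[e_w]=0$ if $v$ is terminal;
- $[e_{w^-}]\le2\mu_{k-1}$, and $[e_{w^-}]=0$ unless $v'=w^-a$ is nonterminal or $v'$ has a minimal terminal prefix of length $k-1$.

Expanding the gap gives

$$\Gamma_Z(v,v')\ge\begin{cases}2r_k^2+r_k[h_a]-2\mu_{k-1}[e_{w^-}]&\text{if $v$ is nonterminal},\\ 4r_k^2-2\mu_{k-1}[e_{w^-}]&\text{if $v$ is terminal}.\end{cases}$$

The subtracted term is at most $100\,t_{k-1}^2r_{k-1}^2$. Under (α) this is at most $r_k^2$. Under (β) it is at most $r_kr_{k-1}$. In that case $v$ is nonterminal, and the term is nonzero only for the nonterminal word $v'=w^-a$, for which $[h_a]=r_{k-1}$. So the gap is at least $r_k^2$ in every case. ∎

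The gaps guaranteed by Lemma 3.6 shrink by a factor of at least $100$ per step. The next lemma carries a positive gap over $M$ steps at an arbitrarily slow exponential rate, and then brings the orbit to $0$ at a much smaller cost.

**Lemma 3.7 (slow tables).** *Let $m\ge1$ and $q\in(0,1)$. For every sufficiently large $M$ there are $\sigma\in[q^M,1]$ and a table $S$ of order $m$ and infinite depth, without terminal words, with the following properties. We have $\|S_v\|\le1$ for all $v$, and $S_v=0$ for $|v|\ge M+2$. For $|v|\ge2$ and every competitor $v'$:*

- *(a) $\Gamma_S(v,v')\ge0$ if $|v|\ne M+1$ or $|v'|=M+1$;*
- *(b) $\Gamma_S(v,v')\ge\sigma$ if $|v|=M$ and $|v'|\ne M$;*
- *(c) $\Gamma_S(v,v')\ge-10^{-7}\sigma$ if $|v|=M+1$.*

*Proof.* **Parameters.** Choose $\beta\in(0,1]$ with $(1+2\beta^2)^{-2}>q$, and put $\gamma:=\beta/10$. Take $A_k$, $D_k=A_{k+1}-A_k$ and $R$ from Lemma A.3 with $\eta=\gamma^2/2$. Define

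$$\theta_{kp}:=1-\langle A_k,A_p\rangle\in[0,1],\qquad\zeta:=\tfrac14\min_{k\ne p}\theta_{kp}>0,\qquad B_k':=3\gamma A_{k+1}+\gamma^{-1}D_k.$$

The number $\omega:=\|B_k'\|^2\le16\gamma^2$ does not depend on $k$. Also $\|B_k'-B_p'\|\le4\gamma\|A_k-A_p\|$, which gives

$$\langle B_k',B_p'\rangle\ge\omega-16\gamma^2\theta_{kp}.\tag{6}$$

Choose $\Lambda\ge1$ with $\zeta\Lambda^4\ge16\cdot10^7$. Nothing so far depends on $M$. For $1\le k\le M$ put

$$\beta_k:=\max\{\beta,\ \Lambda(1-\zeta)^{(M-k)/R}\},\qquad\kappa_k:=(1+\zeta)\beta_k^2+\omega,\qquad\rho_k:=\frac{1+\gamma^2+\kappa_k}{1+3\gamma^2}.$$

Then $\beta_M=\Lambda$ and $1\le\rho_k\le1+\kappa_k$. Furthermore, $\beta_p\ge(1-\zeta)\beta_k$ if $|p-k|\le R$. Set

$$\ell_1:=\frac1{4\Lambda},\qquad\ell_k:=\frac{\ell_{k-1}}{\rho_k},\qquad\sigma:=\zeta\Lambda^2\ell_M^2\le1.$$

We have $\beta_k=\beta$, and hence $\rho_k\le1+2\beta^2$, except for a number of indices that is bounded independently of $M$. The remaining $\rho_k$ are also bounded independently of $M$. So $\sigma\ge q^M$ for large $M$.

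**The table.** Let $h$ be a unit vector orthogonal to all $A_k$, and put $B_k:=\beta_kh+B_k'$. We work in an orthogonal sum of copies of $\ell_2(\mathbb Z)\oplus\mathbb Rh$, one labelled $0$ and one for each letter. Write $y^{(a)}$ for the vector $y$ in the copy $a$.

For a word $v$ of length $k\in\{1,\dots,M\}$ ending in the letters $b,a$, set

$$S_v:=\ell_k\big(A_k^{(0)}+B_k^{(a)}+\gamma A_k^{(b)}\big),$$

omitting the last term if $k=1$. For $|v|=M+1$ set $S_v:=(4\ell_M/\Lambda)\,h^{(a)}$. Set $S_v:=0$ otherwise. All norms are at most $1$.

**Lengths $2\le k\le M$.** Let $v$ have length $k$ and end in the distinct letters $c,b,a$, where $c$ is absent if $k=2$. Then

$$\frac{S_{v^-}-S_v}{\ell_k}=(\rho_kA_{k-1}-A_k)^{(0)}-B_k^{(a)}+(\rho_kB_{k-1}-\gamma A_k)^{(b)}+\rho_k\gamma A_{k-1}^{(c)}.$$

Let $v'$ have length $p\in\{1,\dots,M\}$ and end in $b',a$, where $b'$ is absent if $p=1$. Then

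$$E:=\frac{\langle S_{v^-}-S_v,S_{v'}\rangle}{\ell_k\ell_p}=\langle N,A_p\rangle-\langle B_k,B_p\rangle,$$

where the vector $N$ depends on $b'$. If $b'=b$, the definitions of $B'_{k-1}$ and $\rho_k$ give

$$N=\rho_kA_{k-1}-A_k+\gamma(\rho_kB_{k-1}'-\gamma A_k)=\kappa_kA_k.$$

Otherwise $N=(\rho'-1)A_k-\rho'D_{k-1}$, with $\rho'=\rho_k(1+\gamma^2)$ if $b'=c$ and $\rho'=\rho_k$ in the remaining cases. Here $\rho'-1\le\kappa_k-\rho_k\gamma^2$ and $\rho'\|D_{k-1}\|\le\rho_k\gamma^2$. So in all cases

$$\langle N,A_p\rangle\le\kappa_k-(\kappa_k-\rho_k\gamma^2)\theta_{kp}.$$

Note that $\kappa_k-\rho_k\gamma^2-16\gamma^2\ge(1-\gamma^2)\kappa_k-17\gamma^2\ge\frac12\beta_k^2$. Together with (6), this yields

$$E\le\beta_k^2\Big(\zeta+1-\frac{\beta_p}{\beta_k}-\frac{\theta_{kp}}2\Big).$$

We conclude the following.

- If $p=k$, then $E\le\zeta\beta_k^2$, with equality for $v'=v$.
- If $0<|p-k|\le R$, then $E\le\beta_k^2(\zeta+\zeta-2\zeta)=0$.
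- If $|p-k|>R$, then $E=-\beta_k\beta_p\le0$ by orthogonality.

For all other competitors, $S_{v'}$ is a nonnegative multiple of $h^{(a)}$, so $\langle S_{v^-}-S_v,S_{v'}\rangle\le0$. Hence $\Gamma_S(v,v')\ge0$ for $|v'|=k$, and $\Gamma_S(v,v')\ge\zeta\beta_k^2\ell_k^2$ for $|v'|\ne k$. This proves (b), and (a) for $|v|\le M$.

**Length $M+1$.** If $|v'|=M+1$, then $S_{v'}=S_v$ and the gap is zero. Let $|v'|=p\in\{1,\dots,M\}$. If $M-p\le R$, then

$$\langle S_{v^-},S_{v'}\rangle\le(1+4\gamma^2)\ell_M\ell_p\le4\ell_M\ell_p\beta_p/\Lambda=\langle S_v,S_{v'}\rangle.$$

If $M-p>R$, then $\langle S_{v^-},S_{v'}\rangle=0\le\langle S_v,S_{v'}\rangle$. The remaining competitors have $S_{v'}=0$. Since $S_{v^-}\perp S_v$, we obtain

$$\Gamma_S(v,v')\ge-\|S_v\|^2=-16\ell_M^2/\Lambda^2\ge-10^{-7}\sigma.$$

**Greater lengths.** Here $S_v=0$, and $S_{v^-}$ is a multiple of $h^{(b)}$ with $b\ne a$. This vector is orthogonal to $S_{v'}$ for every competitor, so all gaps vanish. ∎

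We now add one digit to a given table. Write letters of order $m+1$ as $(a,j)$ with $a\in\mathbb N^m$. Let $\bar v$ be the word obtained from $v$ by deleting the last digit of each letter.

Let $x$ be an admissible table of order $m$ and finite depth $n$ in $\mathcal H$. An *$\varepsilon$-refinement* of $x$ is an admissible table $x'$ of order $m+1$ and depth greater than $n$, in a space $\mathcal H\oplus\mathcal H'$, such that:

- **(R1)** if $\bar v\in W_m(n)$, then $\|x_v'-x_{\bar v}\|\le\varepsilon$, and $v$ is terminal whenever $\bar v$ is;
- **(R2)** $C_{(a,j)}(x')\subset C_a(x)\times\{y\in\mathcal H'\mid\|y\|\le\varepsilon\}$ for all $a,j$.

Every nonempty word in $W_m(n)$ has the form $\bar v$, and the new digit $j$ of the last letter of $v$ can be prescribed. So $C_{(a,j)}(x')$ and $C_a(x)$ have Hausdorff distance at most $\varepsilon$.

Call a table of infinite depth *quadratic* if, for some $\lambda>0$, it satisfies $\|x_v\|\le\exp(-\lambda2^{|v|})$ for all sufficiently long words.

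**Lemma 3.8 (refinement).** *Let $x$ be an admissible table of order $m$ and finite depth $n$ with $\|x_\emptyset\|\le1$, and let $0<\varepsilon\le1$.*

*(i) There is an $\varepsilon$-refinement of finite depth in which all words of maximal length are terminal.*

*(ii) Suppose that $x$ has no terminal words. Let $\lambda>0$ and $r_k:=\frac\varepsilon{10}10^{-2k}e^{-\lambda(2^k-1)}$. Suppose that $\|x_w\|\le r_n^2/10$ whenever $|w|=n$. Then there is a quadratic $\varepsilon$-refinement $x'$ without terminal words such that:*

- *(a) $\|x_v'\|\le2r_{|v|}$ if $|v|\ge n$ and the first $n$ letters of $v$ have different $m$-th digits;*
- *(b) for $j\neq j'$, every point of $C_{(a,j)}(x')\cap C_{(a',j')}(x')$ has $\mathcal H$-component $0$.*

*Proof.* We treat both cases together. The new table is an orthogonal sum $x'=Y\oplus Z\oplus U\oplus V$. The summand $Y$ follows the old projections with a weak pull towards $F:=F(x)$, and eventually jumps into $F$. The other three summands offset the negative gaps caused by this jump.

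**Parameters.** Put $r_0:=\varepsilon/10$ and $r_k:=r_0t_1\cdots t_k$. In case (i) let $t_k:=10^{k-n-3}$ for $k\le n+1$. In case (ii) let $t_k:=10^{-2}e^{-\lambda2^{k-1}}$ for all $k$, which agrees with the statement. Put

$$\delta:=\frac{r_n^2}{20n},\qquad\tau:=\frac{r_{n+1}}2,\qquad q_0:=(1+2\delta^2)^{-1/2}.$$

Take $S$ and $\sigma$ from Lemma 3.7 with order $m+1$ and $q=\sqrt{q_0}$. Since $\sigma\ge q_0^{M/2}$, we can choose $M\ge2$ so large that

$$4q_0^M\le10^{-15}\tau^2\sigma.\tag{7}$$

Let $L:=n+M+2$. The new depth is $L$ in case (i) and infinite in case (ii). In case (i), complete the definition of the ratios by $t_k:=10^{-2}$ for $n+1<k<L$ and $t_L:=10^{-1}$.

Call $v$ *early* if it has a prefix $u$, possibly $v$ itself, such that $\bar u\in W_m(n)$ and

- $\bar u$ is terminal, in case (i);
- $|u|=n$, in case (ii).

Call $v$ *late* if $|v|>n$ and $v$ is not early. Call $v$ *stopped* if it is early or $|v|\ge L$. Each of these three classes is closed under extension. In case (i), the terminal words of the new table are the stopped words.

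**The summand $Y$.** Write $P_a$ for the projector onto $C_a(x)$, and $G:=\operatorname{dist}(\cdot,F)$. Put $y_\emptyset:=x_\emptyset$. For $v=w(a,j)$ define $y_v$ as follows.

- If $v$ is stopped, then $y_v:=P_Fy_w$.
- Otherwise, $(y_v,\delta G(y_v))$ is the projection of $(y_w,0)$ onto the closed convex set $\{(y,s)\mid y\in C_a(x),\ s\ge\delta G(y)\}$.

With new orthonormal vectors $e_j$, set $Y_\emptyset:=(x_\emptyset,0)$ and $Y_v:=(y_v,\delta G(y_v)e_j)$. Every competitor of $v$ has $Y_{v'}=(y',\delta G(y')e_j)$ for some $y'\in C_a(x)$. The second component of $Y_w$ is orthogonal to $e_j$. Therefore

$$\Gamma_Y(v,v')=\langle y_w-y_v,y_v-y'\rangle-\delta^2G(y_v)\big(G(y_v)-G(y')\big).\tag{8}$$

Suppose that $v$ is not stopped. By (1), the right side of (8) is nonnegative for every $y'\in C_a(x)$. We use three choices of $y'$.

- The choice $y'=0$ gives $\|y_v\|\le\|y_w\|$. This also holds for stopped words, so always $G(y_v)\le\|y_v\|\le1$.
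- The choice $y'=P_Fy_w$ gives $G(y_w)^2\ge(1+2\delta^2)G(y_v)^2$.
- The choice $y'=P_ay_w$, added to $\langle y_w-P_ay_w,P_ay_w-y_v\rangle\ge0$, gives $\|y_v-P_ay_w\|\le\delta$.

By induction and (4), words that are not stopped thus satisfy

$$G(y_v)\le q_0^{|v|},\qquad\text{and}\qquad\|y_v-x_{\bar v}\|\le|v|\,\delta\quad\text{if }\bar v\in W_m(n).\tag{9}$$

Now suppose that $v$ is stopped. The gap (8) is nonnegative if $w$ is stopped, and also if $y'\in F$. The latter covers stopped competitors and $\ast$. For the other competitors, note that $z\mapsto\langle y_w-z,z-y'\rangle$ is $4$-Lipschitz on the unit ball and nonnegative at $P_ay_w$. Hence

$$\Gamma_Y(v,v')\ge-4\|P_Fy_w-P_ay_w\|.$$

There are two kinds of minimal stopped words.

If $v$ is minimal early, then $\|P_Fx_{\bar w}-x_{\bar v}\|\le r_n^2/10$. Indeed, in case (i) the two points coincide, because $P_ax_{\bar w}=x_{\bar v}\in F\subset C_a(x)$. In case (ii) we have $F=\{0\}$ and the hypothesis applies. With (9) we obtain

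$$\Gamma_Y(v,v')\ge-4\big(2n\delta+\tfrac{1}{10}r_n^2\big)\ge-r_n^2,\qquad\|y_v-x_{\bar v}\|\le n\delta+\tfrac{1}{10}r_n^2.\tag{10}$$

If $v$ is late and $|v|=L$, then $\|P_Fy_w-P_ay_w\|\le G(y_w)\le q_0^M$, because $P_a$ fixes $P_Fy_w$. By (7), $\Gamma_Y(v,v')\ge-10^{-15}\tau^2\sigma$.

**The summands $Z$, $U$ and $V$.** Let $Z$ be the table of Lemma 3.6 for the numbers $r_k$ and the new terminal words. In case (i), condition (α) holds for $k\le n+1$ and for $k=L$, and condition (β) holds in between. In case (ii), condition (β) holds throughout.

For late $v$, put $U_v:=\tau S_u$, where $u$ is $v$ without its first $n$ letters. Otherwise put $U_v:=0$.

Let $Z'$ be a second table of order $m+1$ from Lemma 3.6, scaled so that $(r_1')^2=\tau^2\sigma/8$, with $t_1'=t_2'=10^{-3}$. In case (i) it has depth $3$ and $t_3'=10^{-2}$, and its terminal words are those of length $3$. In case (ii) it has infinite depth, no terminal words, and $t_k'=10^{-2-2^{k-2}}$ for $k\ge2$. In both cases

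$$(r_2')^2\ge10^{-7}\tau^2\sigma,\qquad(r_3')^2\ge10^{-15}\tau^2\sigma.$$

For late $v$ with $|v|\ge L-2$, put $V_v:=Z_u'$, where $u$ is $v$ without its first $L-3$ letters. Otherwise put $V_v:=0$. Thus $\|V_v\|\le2r_1'$.

**Admissibility.** In $U$ and in $V$, a competitor of $v$ either has value $0$ and acts as $\ast$, or shortens to a competitor of the shortened word. So Lemmas 3.6 and 3.7 apply, except at the lengths $n+1$ and $L-2$, where $U$ and $V$ leave $0$. At those lengths we use the norm bounds. We also use that $V_{v'}=V_v$ when $v$ and its competitor $v'$ are both late of length $L-2$.

The following list contains every situation in which a summand can have a negative gap, together with the gap that offsets it.

1. $v$ is minimal early and $v'$ is not stopped. Then $\Gamma_Y\ge-r_n^2$ and $\Gamma_Z\ge r_{|v|}^2\ge r_n^2$.
2. $v$ is late of length $n+1$ and $v'\ne v$. Then $\Gamma_U\ge-2\tau^2$ and $\Gamma_Z\ge r_{n+1}^2=4\tau^2$.
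3. $v$ is late of length $L-2$ and $v'$ is not a late word of that length. Then $\Gamma_V\ge-8(r_1')^2=-\tau^2\sigma$ and $\Gamma_U\ge\tau^2\sigma$.
4. $v$ is late of length $L-1$ and $v'$ is not a late word of that length. Then $\Gamma_U\ge-10^{-7}\tau^2\sigma$ and $\Gamma_V\ge(r_2')^2$.
5. $v$ is late of length $L$ and $v'$ is not stopped. Then $\Gamma_Y\ge-10^{-15}\tau^2\sigma$ and $\Gamma_V\ge(r_3')^2$.

These situations are disjoint, so $x'$ is admissible.

**The remaining assertions.** The component of $x_v'$ orthogonal to $\mathcal H$ has norm at most $\delta+r_0+\tau+2r_1'\le\varepsilon/2$. The component $y_v$ lies in $C_a(x)$ if $v$ ends in $(a,j)$, and in $F$ if $v$ is terminal. This gives (R2). Property (R1) follows from (9) and (10), since both tables are constant along extensions of terminal words. This proves (i).

In case (ii), early words have $x_v'=Z_v$, which gives (a). For $|v|\ge L$ we have $Y_v=0$ and $U_v=0$, so $\|x_v'\|\le2r_{|v|}+2r'_{|v|-L+3}$. Thus $x'$ is quadratic.

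Finally, the $Y$-component of every point of $C_{(a,j)}(x')$ lies in the closed convex cone $\{(y,se_j)\mid s\ge\delta\|y\|\}$. For different $j$ these cones meet only in $0$, which gives (b). ∎

### 3.4 Superlinear rates of convergence

**Theorem 3.9 (attainable rates in infinite dimensions).** *Let $\mathcal H$ be separable and infinite dimensional, and let $I=\mathbb N^{\mathbb N}$.*

*(i) There are sets $(C_i)_{i\in I}$ and a point $x_0$ with the following property. For every sequence of positive numbers $\eta_n$, there is a law of $\xi$ for which the chain started at $x_0$ satisfies*

$$0<\mathbb P(X_n\notin C)\le\eta_n\qquad\forall n\ge2.$$

*(ii) For every sequence $\psi(n)=o(2^n)$, there are sets $(C_i)_{i\in I}$, a point $x_0$ and a law of $\xi$ for which $C=\{0\}$ and the chain started at $x_0$ satisfies*

$$0<\mathbb E\|X_n\|\le e^{-\psi(n)}\qquad\text{for all sufficiently large }n.$$

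*In both cases the $C_i$ are closed convex subsets of the unit ball that contain $0$, the map $(x,i)\mapsto P_ix$ is continuous, and $\mathbb P(X_1\in C)=0$.*

*Proof.* In each case we construct admissible tables $x^m$ of order $m$ and finite depth $n_m$, in spaces $\mathcal H_1\subset\mathcal H_2\subset\cdots$. The table $x^1$ has the form (5), with $r_0=\frac12$, $r_1>10^{-3}$ and no terminal word of length $1$. The table $x^{m+1}$ is an $\varepsilon_m$-refinement of $x^m$, with $\varepsilon_m\le10^{-4}2^{-m}$. In particular $\|x^m_\emptyset\|\le1$. We first describe what follows for any such sequence.

**The limit.** Identify $\mathcal H$ with the completion of $\bigcup_m\mathcal H_m$. Put $\bar\varepsilon_m:=\sum_{l\ge m}\varepsilon_l$ and $x_0:=\lim_mx^m_\emptyset$. For $i\in I$, let $i|m$ be the letter formed by the first $m$ digits of $i$.

The sets $C_{i|m}(x^m)$ form a Cauchy sequence in the Hausdorff metric. Let $C_i$ be the limit. It is a closed convex subset of the unit ball and contains $0$. If $i|m=i'|m$, then $C_i$ and $C_{i'}$ are at distance at most $2\bar\varepsilon_m$. By Lemma A.2, $(x,i)\mapsto P_ix$ is continuous.

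Let $k\le n_m$, and let $i_1,\dots,i_k\in I$ have pairwise different $l$-th digits for every $l\ge m$. Put $v_l:=(i_1|l)\cdots(i_k|l)$. By (4), Lemma A.2 and (R1),

$$P_{i_k}\cdots P_{i_1}x_0=\lim_{l\to\infty}x^l_{v_l},\qquad\|P_{i_k}\cdots P_{i_1}x_0-x^m_{v_m}\|\le\bar\varepsilon_m.\tag{11}$$

If $v_m$ is terminal, then so is every $v_l$ with $l\ge m$, and the limit belongs to every $C_i$.

**The law of $\xi$.** Let the digits of $\xi$ be independent, with the $l$-th digit uniform on $\{1,\dots,N_l\}$ and $N_l\ge2$. Let $\Omega_m$ be the event that $\xi_0,\dots,\xi_{n_{m+1}-1}$ have pairwise different $l$-th digits for every $l\ge m$. Given any positive numbers $\pi_m$, choose $N_l\ge2^l\max_{m\le l}n_{m+1}^2/\pi_m$. Then

$$\mathbb P(\Omega_m^c)\le n_{m+1}^2\sum_{l\ge m}N_l^{-1}\le\pi_m\qquad\forall m.\tag{12}$$

**The first step.** By (5), $\langle x^1_a,h_a\rangle=r_1$, whereas $C_b(x^1)\perp h_a$ for $b\ne a$. So if $i$ and $i'$ have different first digits, then

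$$\operatorname{dist}(P_ix_0,C_{i'})\ge r_1-2\bar\varepsilon_1>0.$$

Since $N_1\ge2$, we have $P_ix_0\notin C$ for every $i$. Theorem 2.1 now gives the strict positivity in (i) and (ii).

**Proof of (i).** Let $x^1$ have depth $n_1=2$ and ratios $t_1=10^{-2}$, $t_2=10^{-1}$, with the words of length $2$ terminal. Apply Lemma 3.8(i) repeatedly, with $\varepsilon_m=10^{-4}2^{-m}$. This defines the sets and $x_0$ without reference to $(\eta_n)$.

By (11), $X_{n_m}\in C$ on $\Omega_m$. Take $\pi_m:=\min_{2\le k\le n_{m+1}}\eta_k$ in (12). Then $\mathbb P(X_k\notin C)\le\eta_k$ for $n_m\le k<n_{m+1}$, and these ranges cover all $k\ge2$.

**Proof of (ii).** Replacing $\psi$ by the running maximum of its positive part, we may assume that it is nonnegative and nondecreasing. Start with the table (5) of infinite depth, without terminal words, for $t_k=10^{-2}e^{-2^{k-1}}$. This table is quadratic.

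Suppose that a quadratic table $x^m$ has been constructed. Choose $\lambda>0$ such that $\|x^m_w\|\le\exp(-4\lambda2^{|w|})$ for long words. For an integer $n$, put $\varepsilon:=10^{-4}2^{-m}e^{-\psi(n)}$ and define $r_k$ as in Lemma 3.8(ii). As $n\to\infty$,

$$r_n^2/10=\exp\big(-2\lambda2^n-o(2^n)\big).$$

So for large $n$ the hypothesis of Lemma 3.8(ii) holds, and also $2r_k\le\frac14e^{-\psi(k)}$ for all $k\ge n$.

Fix such an $n=:n_m$, larger than $n_{m-1}$ if $m>1$, and put $\varepsilon_m:=\varepsilon$. Truncate $x^m$ to depth $n_m$. If $m>1$, this preserves (R1), (R2) and properties (a), (b) from the previous stage. Let $x^{m+1}$ be the refinement given by Lemma 3.8(ii).

Let $n_m\le k<n_{m+1}$. On $\Omega_m$, property (a) and (11), used at order $m+1$, give

$$\|X_k\|\le\tfrac14e^{-\psi(k)}+\bar\varepsilon_{m+1}\le\tfrac12e^{-\psi(k)}.$$

Always $\|X_k\|\le1$. Taking $\pi_m:=\frac12e^{-\psi(n_{m+1})}$ in (12), we obtain $\mathbb E\|X_k\|\le e^{-\psi(k)}$ for all $k\ge n_1$.

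It remains to show that $C=\{0\}$. Let $z\in C$ and $m\ge1$. There are indices $i,i'$ with different $(m+1)$-th digits such that $z\in C_i\cap C_{i'}$. By (R2), the orthogonal projection of $C_i$ onto $\mathcal H_{m+1}$ lies in $C_{i|(m+1)}(x^{m+1})$, and likewise for $i'$. Property (b) shows that $z\perp\mathcal H_m$. Since $m$ was arbitrary, $z=0$. ∎

## 4 Applications

Suppose that $d_C(x)^2\le\kappa\,\mathbb E\operatorname{dist}^2(x,C_\xi)$ for all $x$. Under this linear regularity condition, [2, Theorem 3.11] gives $\mathbb E\,d_C(X_{k+1})\le\sqrt{1-\kappa^{-1}}\;\mathbb E\,d_C(X_k)$. Theorem 3.3 supplies a lower bound of the same type.

**Corollary 4.1 (two-sided geometric bounds).** *For a linearly regular problem in $\mathbb R^d$ and $X_0=x\notin C$,*

$$\big(c_d\,\rho(x)^{d+2}\big)^n\le\frac{\mathbb E\,d_C(X_n)}{d_C(x)}\le(1-\kappa^{-1})^{n/2}\qquad\forall n\ge1.$$

The constant $c_d$ from our proof is doubly exponentially small in $d$, and we have not tried to optimize it. Theorems 3.3 and 3.9 together give the following.

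**Corollary 4.2 (a characterization of finite dimension).** *A separable Hilbert space is finite dimensional if and only if, for every consistent problem in it, superlinear convergence in expectation of Algorithm 1 implies $X_1\in C$ almost surely.*

**Example 4.3 (affine sets).** The sets in Theorem 3.9 cannot all be affine. To see this, translate so that they are linear subspaces, and let $X_0=x$ be a unit vector in $C^\perp$. The operator $\bar P:=\mathbb EP_\xi$ is self-adjoint and positive, and $\mathbb EX_n=\bar P^nx$, as in [10]. The spectral theorem and Jensen's inequality give

$$\mathbb E\,d_C(X_n)\ge\langle\bar P^nx,x\rangle\ge\langle\bar Px,x\rangle^n=\big(\mathbb E\,d_C(X_1)^2\big)^n.$$

**Example 4.4 (averaged mappings).** Theorems 3.3 and 3.4 do not extend to the firmly nonexpansive mappings covered by the upper bounds of [2]. On $\mathbb R$, let $Tx:=x|x|/2$ for $|x|\le1$ and $Tx:=x-\frac12\operatorname{sign}x$ otherwise. This map is nondecreasing and $1$-Lipschitz, hence firmly nonexpansive. Its iterates converge quadratically to its only fixed point $0$, and they never reach it from $x\ne0$.

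## A Appendix

**Lemma A.1 (coverings).** *A ball of radius $r$ in $\mathbb R^d$ is covered by at most $(1+2r/s)^d$ closed balls of radius $s$.*

*Proof.* Take as centres a maximal $s$-separated subset of the ball. The open balls of radius $s/2$ about these points are disjoint and lie in a ball of radius $r+s/2$. Compare volumes. ∎

**Lemma A.2 (stability of projectors).** *If the nonempty closed convex sets $K,K'$ have Hausdorff distance $\Delta$, then*

$$\|P_Kx-P_{K'}x\|^2\le\Delta\big(\operatorname{dist}(x,K)+\operatorname{dist}(x,K')\big).$$

*Proof.* Let $z:=P_Kx$ and $z':=P_{K'}x$. Since $\operatorname{dist}(z',K)\le\Delta$, (1) gives $\langle x-z,z'-z\rangle\le\Delta\|x-z\|$. Add the symmetric inequality. ∎

**Lemma A.3 (slowly turning unit vectors).** *For every $\eta>0$ there is a nonnegative, finitely supported unit vector in $\ell_2(\mathbb Z)$ whose translates $A_k$, $k\in\mathbb Z$, have the following properties. The differences $D_k:=A_{k+1}-A_k$ satisfy*

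$$\|D_k\|\le\eta,\qquad\|D_k-D_p\|\le\eta\|A_k-A_p\|\qquad\forall k,p.$$

*There is $R\in\mathbb N$ with $A_k\perp A_p$ for $|k-p|\ge R-1$, and $\max_{k\ne p}\langle A_k,A_p\rangle<1$.*

*Proof.* Let $J\ge64/\eta^2$ be even. Put $\varphi(j):=\max\{J-|j|,0\}$, $A_k:=\varphi(\cdot-k)/\|\varphi\|$ and $R:=2J$. The last two assertions are clear.

Let $s\ge1$. The sequence $\chi:=\varphi(\cdot-1)-\varphi$ has supremum norm $1$, total variation $4$ and $\ell_1$-norm $2J$. Hence

$$\|\chi-\chi(\cdot-s)\|^2\le8\min\{s,J\}.$$

For $-J/2\le j\le0$ we have $\varphi(j)-\varphi(j-s)\ge\min\{s,J/2\}$. Hence

$$\|\varphi-\varphi(\cdot-s)\|^2\ge\tfrac J8\min\{s,J\}.$$

Dividing gives $\|D_k-D_p\|^2\le\frac{64}J\|A_k-A_p\|^2$. For large $|k-p|$ the supports are disjoint, and this inequality becomes $\|D_k\|^2\le64/J$. ∎
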